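# A Short Proof of the Hössjer–Holst Efficiency Formula for On-Line Density Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hössjer and Holst found the limiting efficiency of a kernel estimator, for a density or one of its derivatives, that revises $M$ terms per observation. We give a short, self-contained proof of their formula. The bandwidth index of a randomly selected term is exactly $\lceil nU\rceil$, with $U$ uniform on $(1-1/M,1]$. Dominated convergence then shows that the on-line and off-line limiting risks differ only by a change of scale, so neither minimum has to be computed. The proof covers all $M$, kernel orders, and derivatives, under the original smoothness and moment conditions and with a bandwidth constant independent of $n$. Both integrated and pointwise risk are treated, the latter for compactly supported kernels and nonzero leading bias and variance.**

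***Index Terms*—Dominated convergence, kernel density estimator, limiting risk efficiency, on-line density estimator, rescaling.**

## I. INTRODUCTION

Consider independent observations $X_1,X_2,\ldots$ from a density $f$, an integrable kernel $K$ with $\int K=1$, and positive bandwidths $h_1,h_2,\ldots$. Write $K_h(y)=h^{-1}K(y/h)$. In the off-line estimator

$$\hat f_{OFL,n}(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i)$$

every term changes when an observation is added. Wolverton and Wagner [10] avoid this by letting $X_i$ keep the bandwidth $h_i$ permanently. Hall and Patil [1] studied the resulting loss of efficiency within the wider class of on-line estimators, whose cost per update is bounded.

Hössjer and Holst [3] recovered almost all of this loss with an estimator $\hat f_{M,n}$ that revises $M$ terms at a time. Their main result [3, Theorem 1] is a formula for its efficiency. The proof starts from expansions of the bias and variance and approximates two sums by integrals. It then minimizes the risk explicitly and compares the answer with a separately obtained off-line minimum. For $M=1$, second-order kernels, and the density itself, Mokkadem, Pelletier, and Slaoui [6] give a multivariate treatment. They use regularly varying sequences and also compare explicit minima.

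This correspondence shortens the argument in two places. First, an exact representation of the bandwidth indices gives one formula for the on-line and off-line risks. A single passage to the limit then handles both estimators, including all remainders. Second, a substitution carries one limiting risk into a multiple of the other, which removes both minimizations.

The theorem and the estimator are those of [3]. The substitution is the device that Marron and Nolan [5] used to compare kernels. The bias and variance limits for a single kernel term are classical, cf. Parzen [7], and we prove them in the form needed. No result of [3] is assumed.

## II. DEFINITION OF THE ESTIMATORS

Fix a positive integer $M$. The construction in [3] can be described by a queue of labeled observations, where label $j$ calls for bandwidth $h_j$. At time $M$ the queue holds $X_1,\ldots,X_M$, all labeled $M$. At time $n>M$, the first $M-1$ observations in the queue move to the back, $X_n$ joins behind them, and these $M$ observations receive label $n$.

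Number the places from the back as $i=0,\ldots,n-1$. An observation that is not relabeled advances $M$ places. By induction, place $i$ therefore has label $n-\lfloor i/M\rfloor$. If $X_{n,i}$ is the observation in that place, the estimator is

$$\hat f_{M,n}(x)=\frac1n\sum_{i=0}^{n-1}K_{h_{n-\lfloor i/M\rfloor}}(x-X_{n,i}).$$

The order of the queue is nonrandom, so the terms are independent. The choice $M=1$ gives the estimator of [10].

Now select a place at random, as $i=\lfloor nW\rfloor$ with $W$ uniform on $[0,1)$. Its label is

$$J_n=n-\left\lfloor\frac{\lfloor nW\rfloor}{M}\right\rfloor=n-\left\lfloor\frac{nW}{M}\right\rfloor=\lceil nU\rceil,\tag{1}$$

where $U=1-W/M$ is uniform on $(1-1/M,1]$. In the off-line estimator all labels equal $n$, so $J_n=\lceil nU\rceil$ holds there too, with $U\equiv1$.

## III. RISK EFFICIENCY

We estimate $f^{(s)}$, $s\ge0$, by differentiating either estimator $s$ times. Put $R(g)=\int g^2$ and $\mu_j=\int u^jK(u)\,du$. Let $r\ge1$ be the order of $K$, so that $\mu_j=0$ for $0<j<r$ and $\mu_r\ne0$. Set

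$$q=2s+1,\qquad N=2r+q,\qquad h_j=cj^{-1/N},$$

where $c>0$ is a constant.

To treat two risks together, let $\|g\|$ mean $|g(x)|$ in the *pointwise case* and $R(g)^{1/2}$ in the *integrated case*. The risk $E\|\hat f^{(s)}-f^{(s)}\|^2$ is denoted by $Q_{M,n}$ or $Q_{OFL,n}$, or by $Q_n$ when either is meant. Our conditions are as follows.

i) In the pointwise case, $f^{(r+s)}$ exists near $x$ and is continuous at $x$. In the integrated case, $f^{(r+s)}$ exists and is continuous everywhere, and $R(f^{(r+s)})<\infty$.

ii) $K$ has $s$ derivatives, and $R(K^{(s)})$ and $\int|u|^r|K(u)|\,du$ are finite. In the pointwise case, $K$ has compact support.

Compact support is missing from the displayed conditions in [3], but the sentence after them treats it as assumed. The Appendix shows that it cannot simply be dropped.

Define

$$B=\frac{(-1)^r\mu_r}{r!}f^{(r+s)},\qquad d_1=\|B\|^2,\qquad d_2=\begin{cases}f(x)R(K^{(s)}),&\text{pointwise},\\ R(K^{(s)}),&\text{integrated}.\end{cases}$$

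We require $d_1d_2>0$, as does the expression for the optimal constant in [3, (14)]. In the integrated case this is automatic, since neither $f$ nor $K$ is a polynomial.

A constant $c$ is *optimal* if it minimizes $L(c)=\lim_n n^{2r/N}Q_n$. The limiting risk efficiency $LRE$ is the limit of $m_n/n$, where $m_n\to\infty$ are sample sizes with $Q_{OFL,m_n}/Q_{M,n}\to1$, cf. Lehmann [4, ch. 5].

*Theorem 1 (Hössjer and Holst):* Assume i), ii), and $d_1d_2>0$, and give each estimator its own optimal constant $c$. Then, for either risk,

$$LRE=\left(\lim_{n\to\infty}\frac{Q_{OFL,n}}{Q_{M,n}}\right)^{N/(2r)}=\gamma_1^{-q/(2r)}\gamma_2^{-1},\tag{2}$$

where

$$\gamma_1=\left[\frac{NM}{N-r}\left(1-\Big(1-\frac1M\Big)^{(N-r)/N}\right)\right]^2,\qquad
\gamma_2=\frac{NM}{N+q}\left(1-\Big(1-\frac1M\Big)^{(N+q)/N}\right).$$

*Proof:* We examine one term, average over its label, and rescale.

*1) One term.* Let $Y_h=(K_h)^{(s)}(\cdot-X_1)$, with bias $b(h)=EY_h-f^{(s)}$ and variance $v(h)=E\|Y_h-EY_h\|^2$. We first verify the classical limits

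$$\|h^{-r}b(h)-B\|\to0,\qquad h^qv(h)\to d_2\qquad(h\to0).\tag{3}$$

An everywhere differentiable function with locally integrable derivative is locally absolutely continuous [8, Theorem 7.21]. We may therefore move the derivatives from $K$ to $f$:

$$EY_h=\int K(u)f^{(s)}(\cdot-hu)\,du.\tag{4}$$

In the pointwise case this is integration by parts, valid for small $h$. In the integrated case, the Fourier transform $\varphi$ of $f$ is bounded and $t^{r+s}\varphi(t)\in L^2$, so $f^{(s)}\in L^2$. Each side of (4) is then a convolution of an $L^1$ function with an $L^2$ function, and their Fourier transforms agree.

Insert Taylor's formula into (4). The vanishing moments of $K$ leave

$$h^{-r}b(h)=\int\!\!\int_0^1(-u)^rK(u)\frac{(1-t)^{r-1}}{(r-1)!}f^{(r+s)}(\cdot-thu)\,dt\,du.\tag{5}$$

The quantity $\|f^{(r+s)}(\cdot-thu)-f^{(r+s)}\|$ tends to zero boundedly for $u$ in the support of $K$. This follows from continuity at $x$ in the pointwise case and from continuity of translation in $L^2$ in the integrated case. Minkowski's inequality and dominated convergence give the first limit in (3).

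In particular, $\|EY_h\|$ stays bounded as $h\to0$. The second limit now follows from $v(h)=E\|Y_h\|^2-\|EY_h\|^2$ and

$$h^qE\|Y_h\|^2=\begin{cases}\int K^{(s)}(u)^2f(x-hu)\,du,&\text{pointwise},\\ R(K^{(s)}),&\text{integrated}.\end{cases}\tag{6}$$

*2) Averaging.* Put $\beta_j=h_j^{-r}b(h_j)$, $\nu_j=h_j^qv(h_j)$, and $T_n=J_n/n$. By independence of the terms, $Q_n=\|Eb(h_{J_n})\|^2+n^{-1}Ev(h_{J_n})$, where the expectations are over $U$. Equivalently,

$$n^{2r/N}Q_n=c^{2r}\big\|E\big(T_n^{-r/N}\beta_{J_n}\big)\big\|^2+c^{-q}E\big(T_n^{q/N}\nu_{J_n}\big).\tag{7}$$

By (1), $U\le T_n\le1$, $T_n\to U$, and $J_n\to\infty$. Suppose for now that every $Y_{h_j}$ has a finite second moment. By (3), the sequences $\beta_j$ and $\nu_j$ converge and hence are bounded. Both integrands in (7) are thus dominated by a multiple of $U^{-r/N}$, which is integrable because $r<N$. Consequently

$$L(c)=d_1c^{2r}\big(EU^{-r/N}\big)^2+d_2c^{-q}\,EU^{q/N}.\tag{8}$$

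The supposition does not affect $\inf L$. It holds in the integrated case by (6). It is unnecessary for $M\ge2$ and for the off-line estimator, since then $J_n\ge n/2$. In the remaining pointwise case $M=1$, choose $\delta>0$ with $f$ bounded on $[x-\delta,x+\delta]$. For $y$ outside this interval, $\int_0^\infty K^{(s)}(t(x-y))^2dt\le R(K^{(s)})/\delta$. By Tonelli's theorem, $E\|Y_{1/t}\|^2<\infty$ for almost every $t$, so the supposition holds for almost every $c$. The other values of $c$ have $L(c)=\infty$, and omitting a null set does not change the infimum of the continuous right side of (8).

*3) Rescaling.* Off-line, both expectations in (8) equal one. On-line, $EU^p=M\int_{1-1/M}^1u^p\,du$ gives $(EU^{-r/N})^2=\gamma_1$ and $EU^{q/N}=\gamma_2$. Choose $\lambda$ so that the two terms of (8) acquire the same factor:

$$\lambda=(\gamma_2/\gamma_1)^{1/N},\qquad \kappa=\gamma_1\lambda^{2r}=\gamma_2\lambda^{-q}=\gamma_1^{q/N}\gamma_2^{2r/N}.$$

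Apart from the null set just described,

$$L_M(\lambda c)=\kappa L_{OFL}(c).\tag{9}$$

Hence $\inf L_M=\kappa\ell$, where $\ell=\inf L_{OFL}$ is positive because $d_1d_2>0$. With optimal constants we obtain

$$Q_{OFL,m}\sim\ell\,m^{-2r/N},\qquad Q_{M,n}\sim\kappa\ell\,n^{-2r/N}.$$

For $m=n$, the ratio of these risks tends to $1/\kappa$. For $m=m_n$, it tends to one precisely when $m_n/n\to\kappa^{-N/(2r)}=\gamma_1^{-q/(2r)}\gamma_2^{-1}$. This proves both equalities in (2). ■

For $r=2$ and $s=0$, (2) gives $0.92952$ at $M=1$ and $0.99765$ at $M=2$, in agreement with [3, Table I].

## IV. BANDWIDTH SELECTION

Although the proof never finds an optimal constant, (9) shows that the optimal on-line constant is $\lambda$ times the off-line one. The factor $\lambda$ depends only on $M$, $r$, and $s$. The sole exception is the pointwise case with $M=1$, if that constant gives some term an infinite second moment. This requires both $f$ and $K^{(s)}$ to be unbounded, and $\inf L_M=\kappa\inf L_{OFL}$ remains true. Data-driven constants, the subject of [3, Theorem 2], are not considered here.

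As in the statement of [3, Theorem 1], we have kept $c$ fixed as $n$ grows. The proof in [3] writes an infimum over $c$ at each $n$, so we comment on that order of operations.

For pointwise risk, the infimum and the limit cannot in general be exchanged. The reason is the existence of zero-bias bandwidths, cf. Hazelton [2] and Sain and Scott [9]. Take $f$ standard normal, $x=2$, $s=0$, and $K$ uniform on $[-1,1]$. Then $b(h)$ is continuous, positive for small $h$, and negative for large $h$. At a zero of $b$, the off-line risk is $O(1/n)$, so its infimum is not of order $n^{-4/5}$.

For integrated risk, the exchange is valid. Let $c=c_n$ vary, and pass to a subsequence along which $c_nn^{-1/N}\to\eta\in[0,\infty]$.

If $\eta=0$, the two expectations in (7) have the same limits as before, since (5) and (6) bound $\|h^{-r}b(h)\|$ and $h^qv(h)$ for all $h>0$. Hence $n^{2r/N}Q_n\ge(1+o(1))\inf L$.

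If $\eta>0$, let $\psi$ be the Fourier transform of $K$, with $\psi(\pm\infty)=0$. At each $t\ne0$, the Fourier transform of the bias converges to

$$(it)^s\varphi(t)\big(E\psi(\eta U^{-1/N}t)-1\big).$$

The last factor is $-1$ if $\eta=\infty$. Otherwise it is asymptotic to a nonzero multiple of $t^r$ as $t\to0$, because $(\psi(t)-1)/t^r$ is bounded and has a nonzero limit at zero. The displayed limit is thus nonzero for small $t\ne0$. By Plancherel's theorem and Fatou's lemma, $Q_n$ stays away from zero. In neither case does a varying constant improve on $\inf L$.

## APPENDIX: THE SUPPORT CONDITION

In the pointwise case, compact support of $K$ may be replaced by the condition that $f,f',\ldots,f^{(r+s)}$ are bounded and continuous on the line. The two sides of (4) are then continuous, being convolutions of types $L^2*L^2$ and $L^1*L^\infty$. Both are the $s$th weak derivative of $K_h*f$, so they agree everywhere. The rest of the proof is unchanged.

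With neither condition, (2) can fail. Take $x=0$ and $s=0$. Let $K$ be the uniform density on

$$[-1,1]\cup\bigcup_{k\ge1}\{u:2^k\le|u|\le2^k+8^{-k}\},$$

and let $f$ be half the standard normal density plus $\frac1{16}(y-1)^{-7/8}\mathbf 1_{(1,2)}(y)$. All the other hypotheses hold, with $r=2$. For any fixed $c$, the numbers $u_j=1/h_j=j^{1/5}/c$ have spacings of exact order $u_j^{-4}$.

For each large $k$, some $u_n$ therefore lies in $[2^k,2^k+8^{-k}/2]$. Then $K(u_ny)=K(0)$ for $1<y<1+16^{-k}/4$, an interval whose probability is of order $2^{-k/2}$. Thus $E\hat f_{OFL,n}(0)$ is at least a positive multiple of $2^{k/2}$, and $Q_{OFL,n}$ is unbounded.

On the other hand, uniformly in $y\in(1,2)$, the interval $[2^k,2^k+8^{-k}]$ contains $O(2^k)$ of the points $u_jy$. It follows that

$$\sum_{j\le n}u_jK(u_jy)=O(u_n^2)=o(n).$$

Each label is used at most $M$ times and the normal part of $f$ is bounded, so $E\hat f_{M,n}(0)$ is bounded. The variance is at most $K(0)u_n/n$ times this mean. Hence $Q_{M,n}$ is bounded, and the ratio in (2) is unbounded for every pair of constants.
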